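# SHARP ERROR BOUNDS FOR THE MINIMUM NORM DIFFUSION MATRIX IN A PLANAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a source condition and $H^2$-regularity, the convex energy functional method of Hinze and Quyen recovers the minimum norm diffusion matrix with $L^2$-error $O(\delta^{1/2}+h^{1/2})$. Here $\delta$ is the $H^1$ noise level and $h$ the mesh size. We determine the sharp rate in two dimensions when the source condition is replaced by assumptions on the data. The right hand side is bounded, and the state is generated by a matrix strictly between the prescribed bounds. The state is of class $C^{1,\alpha}$, $0<\alpha\le1$, and its finitely many critical points are non-degenerate, with $C^{1,1}$-regularity near them. On a square, with one fixed right hand side, every reconstruction method has worst case error at least $c\delta^{\alpha/(2\alpha+1)}$. For exact data and uniform meshes, the energy functional method has worst case error at least $ch^{\alpha/(\alpha+2)}$ for every small regularization parameter $\rho\ge C_0h^2$. We prove the matching upper bound on convex polygons. For $\alpha=1$ both sharp exponents equal $1/3$.

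## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and let $f\in L^\infty(\Omega)$. We ask how accurately the symmetric matrix $Q$ in
$$-\operatorname{div}(Q\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega\tag{1.1}$$
can be recovered from an observation $z$ with $\|z-u\|_{H^1}\le\delta$. One state does not determine $Q$. The target is therefore the matrix $Q^\dagger(u)$ of least $L^2$-norm among those which generate $u$ and have eigenvalues in a given interval $[a,b]$.

For scalar coefficients, Hölder stability and finite element error bounds are known under regularity and positivity assumptions, see [3, 10]. For matrices, Deckelnick and Hinze [6] proved convergence of an output least squares method to $Q^\dagger$. They obtained rates under the projected source condition
$$Q^\dagger=P_{\mathcal K}(\nabla u\otimes\nabla w)\quad\text{for some }w\in H^1_0(\Omega)\tag{1.2}$$
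and further smoothness assumptions (see §2.1 for the notation). Hinze and Quyen [8] used a convex energy functional instead. Under (1.2), with $u,w\in H^2(\Omega)$, their estimate gives the rate $\delta^{1/2}+h^{1/2}$. Quyen [11] extended the method to several unknown parameters.

It is natural to ask whether this rate persists for regular data when (1.2) is dropped. We study a class $\mathcal M_\alpha$ of non-degenerate $C^{1,\alpha}$ states, $0<\alpha\le1$, which are generated by matrices strictly between the bounds (Definition 2.1). No state of this class satisfies (1.2), as Proposition 5.2 shows. We prove that the sharp worst case rate is
$$\delta^{\alpha/(2\alpha+1)}+h^{\alpha/(\alpha+2)}\tag{1.3}$$
in the following sense.

- On a square, with one fixed $f$, no method improves the first term (Theorem 4.1).
- In the same example, on uniform meshes, the method of [8] does not improve the second term for any small regularization parameter $\rho\ge C_0h^2$ (Theorem 4.2).
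- The method of [8] attains (1.3) for every $\Omega$ and $f$ as above (Theorem 5.1).

For noise measured in $L^2$ we find the sharp exponent $\alpha/(2\alpha+3)$. We do not treat $\alpha>1$ or three dimensions.

The lower bounds are the main contribution. They come from an anisotropic instability which occurs away from the boundary and from critical points. In a region where $Q^\dagger=aI$, we create an additional flux of size $m$ in a layer of width $m$ along a level line of $u$. A second perturbation, of width $\ell\le m$, forces this flux to move sideways over a distance of order $\sqrt m$. This requires a tangential diffusivity of order one in the wider layer. Thus $Q^\dagger$ changes by about $\sqrt m$ in $L^2$, while the state changes by only $m\sqrt\ell$ in $H^1$.

Several tools are adapted from elsewhere. The cost of the sideways motion is the kinetic energy of Benamou and Brenier [2], and we bound it below with a Hamilton–Jacobi subsolution, as in their dual problem. Our duality gap is a form of approximate source condition, compare [7, 9]. The strict bounds act like the safe load condition of plasticity [12]. Mollification followed by interpolation is standard for total variation problems [1, 13], and an energy error $h^{2/3}$ appears for finite differences in [4].

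Section 2 fixes the setting. Section 3 constructs the example, from which Section 4 derives the lower bounds. Section 5 proves the upper bounds. We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and $\int$ for $\int_\Omega\cdots dx$.

## 2 Problem setting and preliminaries

### 2.1 Notations

Symmetric $2\times2$ matrices carry the product $M\cdot N=\operatorname{tr}(MN)$, its norm $|M|$, and the order $\preceq$ of quadratic forms. Given $0<a<b$, let
$$\mathcal K=\{M: aI\preceq M\preceq bI\}.$$
The orthogonal projection $P_{\mathcal K}$ truncates eigenvalues to $[a,b]$. We put $\xi\otimes\zeta=\frac12(\xi\zeta^T+\zeta\xi^T)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. For $e\ne0$ the symmetric matrix
$$E(e,\xi)=2|e|^{-2}\,\xi\otimes e-|e|^{-4}(\xi\cdot e)\,e\otimes e$$
satisfies $E(e,\xi)e=\xi$ and $|E(e,\xi)|\le3|\xi|/|e|$.

### 2.2 Direct and inverse problems

Let $\mathcal Q_{ad}$ be the set of measurable maps $\Omega\to\mathcal K$, and let $\mathcal U(Q)$ be the weak solution of (1.1). For $u\in\mathcal U(\mathcal Q_{ad})$ the set $\{Q\in\mathcal Q_{ad}:\mathcal U(Q)=u\}$ is closed and convex in $L^2$. Its element of least norm is $Q^\dagger(u)$.

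**Definition 2.1.** Fix $\alpha\in(0,1]$, $\Lambda\ge1$ and a finite non-empty set $Z\subset\overline\Omega$, and put $\omega=\operatorname{dist}(\cdot,Z)$. The class $\mathcal M_\alpha$ consists of all $u\in C^1(\overline\Omega)\cap H^1_0(\Omega)$ such that

- **(A1)** $u=\mathcal U(\overline Q)$ for some $\overline Q$ with $(a+\Lambda^{-1})I\preceq\overline Q\preceq(b-\Lambda^{-1})I$;
- **(A2)** $\Lambda^{-1}\omega\le|\nabla u|\le\Lambda\omega$;
- **(A3)** $|\nabla u(x)-\nabla u(x')|\le\Lambda\big(\omega(x)|x-x'|^\alpha+|x-x'|\big)$ for all $x,x'\in\overline\Omega$.

Condition (A1) concerns the matrix which produced the data and places no assumption on $Q^\dagger$. Condition (A3) holds for some $\Lambda$ if $u\in C^{1,\alpha}(\overline\Omega)$ and $\nabla u$ is Lipschitz near $Z$. The corners of $\Omega$ necessarily belong to $Z$, so (A2) also restricts the behaviour there. Every $C^2(\overline\Omega)$ state with non-degenerate critical points satisfies (A2) and (A3) for suitable $Z,\Lambda$. An example is the test state $(1-x_1^2)(1-x_2^2)$ of [8].

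Generic constants $c,C>0$ may depend on $\Omega,f,a,b,\alpha,\Lambda,Z$ and the mesh regularity.

### 2.3 Tikhonov regularization and discretization

Let $(\mathcal T_h)$ be a regular, quasi-uniform family of triangulations. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, and $\mathcal U_h(Q)\in V_h$ the Galerkin solution of (1.1).

The Clément operator $\Pi_h:H^1_0\to V_h$ of [5] is bounded in $H^1$ uniformly in $h$. For $u\in C^1(\overline\Omega)\cap H^1_0$, the error $|\nabla(\Pi_hu-u)|$ at a point is at most $C$ times the oscillation of $\nabla u$ within distance $Ch$. Hence
$$|\nabla(\Pi_hu-u)|\le C(h^\alpha\omega+h)\qquad\text{for }u\in\mathcal M_\alpha.\tag{2.1}$$

Given $z\in H^1_0$, put $z_h=\Pi_hz$ and
$$\mathcal J_h(Q)=\int Q\nabla(\mathcal U_h(Q)-z_h)\cdot\nabla(\mathcal U_h(Q)-z_h).$$
The method of [8] returns the unique minimizer $Q_h$ of $\mathcal J_h(Q)+\rho\|Q\|^2$ over $\mathcal Q_{ad}$.

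### 2.4 Auxiliary results

We call $\sigma\in L^2(\Omega)^2$ *equilibrated* if $\int\sigma\cdot\nabla v=\int fv$ for all $v\in H^1_0$. We call it *$h$-equilibrated* if this holds for all $v\in V_h$. For a bounded equilibrated field the identity extends to $v\in W^{1,1}_0$.

**Lemma 2.2.** *Let $u$ satisfy (A1) and (A2), let $Q\in\mathcal Q_{ad}$, and let $\sigma$ be equilibrated (respectively $h$-equilibrated). Suppose that a vector field $e$ satisfies*
$$|\sigma-Q\nabla u|+|e-\nabla u|\le\theta\omega,\qquad\text{where }\ \theta':=6\Lambda^2(1+b)\theta\le1 .$$
*Then there is $\widetilde Q\in\mathcal Q_{ad}$ such that $\widetilde Qe$ is equilibrated (respectively $h$-equilibrated) and $\|\widetilde Q\|^2\le\|Q\|^2+C\theta$.*

*Proof.* Put $Q'=(1-\theta')Q+\theta'\overline Q$ and $\sigma'=(1-\theta')\sigma+\theta'\overline Q\nabla u$. The eigenvalues of $Q'$ lie in $[a+\theta'/\Lambda,\,b-\theta'/\Lambda]$. Moreover $|\sigma'-Q'e|\le(1+b)\theta\omega$ and $|e|\ge\omega/(2\Lambda)$. Hence $\widetilde Q=Q'+E(e,\sigma'-Q'e)$ belongs to $\mathcal Q_{ad}$. It satisfies $\widetilde Qe=\sigma'$ and $|\widetilde Q-Q|\le C\theta$. ∎

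Define
$$F(e,\xi)=\max_{M\in\mathcal K}\big(2Me\cdot\xi-|M|^2\big).$$
The unique maximizer is $P_{\mathcal K}(e\otimes\xi)$. Thus $F$ is convex and $C^1$ in $\xi$, with gradient $2P_{\mathcal K}(e\otimes\xi)e$, and
$$|F(e,\xi)-F(e',\xi')|\le2b\big(|e-e'||\xi|+|e'||\xi-\xi'|\big).\tag{2.2}$$

For $u$ satisfying (A1) and (A2), write $Q^\dagger=Q^\dagger(u)$ and introduce the duality gap
$$G_u(w)=\|Q^\dagger\|^2+\int F(\nabla u,\nabla w)-2\int fw,\qquad w\in W^{1,1}_0(\Omega).$$
Since $\int fw=\int Q^\dagger\nabla u\cdot\nabla w$, we have
$$G_u\ge0,\qquad|G_u(w)-G_u(w')|\le C\int\omega|\nabla(w-w')|.\tag{2.3}$$
Furthermore, $G_u(w)=0$ exactly when $Q^\dagger=P_{\mathcal K}(\nabla u\otimes\nabla w)$.

**Lemma 2.3.** *For all $Q\in\mathcal Q_{ad}$ and $w\in H^1_0$,*
$$\tfrac12\|Q-Q^\dagger\|^2\le\|Q\|^2-\|Q^\dagger\|^2+2\int(fw-Q\nabla u\cdot\nabla w)+2G_u(w).\tag{2.4}$$
*Moreover, let $z\in H^1_0$ and $w_h\in V_h$ be arbitrary. If $\widetilde Q\in\mathcal Q_{ad}$ and $\widetilde Qe$ is $h$-equilibrated, then*
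$$\begin{aligned}\|Q_h-Q^\dagger\|^2\le{}&2\big(\|\widetilde Q\|^2-\|Q^\dagger\|^2\big)+C\rho^{-1}\|e-\nabla z_h\|^2\\&+C\Big(G_u(w_h)+\rho\|\nabla w_h\|^2+\int|\nabla(z_h-u)||\nabla w_h|\Big).\end{aligned}\tag{2.5}$$

*Proof.* Inserting $M=(Q+Q^\dagger)/2$ in the definition of $F$ and using the parallelogram law gives (2.4).

Now take $Q=Q_h$ and $w=w_h$. The Galerkin equation and Young's inequality give
$$2\int(fw_h-Q_h\nabla u\cdot\nabla w_h)\le\rho^{-1}\mathcal J_h(Q_h)+b\rho\|\nabla w_h\|^2+2b\int|\nabla(z_h-u)||\nabla w_h|.$$
By minimality, $\|Q_h\|^2+\rho^{-1}\mathcal J_h(Q_h)\le\|\widetilde Q\|^2+\rho^{-1}\mathcal J_h(\widetilde Q)$. Finally,
$$\mathcal J_h(\widetilde Q)=\int\widetilde Q(e-\nabla z_h)\cdot\nabla(\mathcal U_h(\widetilde Q)-z_h),$$
so $\mathcal J_h(\widetilde Q)\le b\|e-\nabla z_h\|^2$. This proves (2.5). ∎

## 3 Construction of the example

In Sections 3 and 4 we take $\Omega=(-\pi/2,\pi/2)^2$, and $Z$ consists of the centre and the four corners. The bounds $0<a<b$ are arbitrary.

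### 3.1 The reference state

Put
$$u_*=\cos x_1\cos x_2,\qquad q=\tfrac12(a+b),\qquad w_0=q\operatorname{artanh}u_*.$$
Since $1-u_*^2$ is comparable to $|x|^2$, we have $w_0\in W^{1,1}_0$. The gradients of $u_*$ and $w_0$ point in the same direction, and
$$\lambda_*:=|\nabla u_*||\nabla w_0|=q\Big(1-\frac{\sin^2x_1\sin^2x_2}{1-u_*^2}\Big).$$
This function is Lipschitz. It equals $q$ on the axes and $0$ at the corners. With $s_*=(\lambda_*-a)_+$, the matrix
$$Q_0:=P_{\mathcal K}(\nabla u_*\otimes\nabla w_0)$$
satisfies $Q_0\nabla u_*=(a+s_*)\nabla u_*$. It equals $aI$ on the compact set $N=\{s_*=0\}$, which does not meet the axes.

We first find a matrix strictly between the bounds whose flux has the same divergence. Off the axes, $\vartheta=\arctan(\sin x_2/\sin x_1)$ satisfies
$$\nabla^\perp\vartheta=\frac{\nabla u_*}{\sin^2x_1+\sin^2x_2}.$$
Choose a smooth $\chi_0$ which equals $1$ near $N$ and $0$ near the axes. Then $\nabla\chi_0=0$ near $Z$, so
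$$B=\frac{\chi_0}{\sin^2x_1+\sin^2x_2}\,I+E(\nabla u_*,\vartheta\nabla^\perp\chi_0)$$
is smooth on $\overline\Omega$. It is positive definite near $N$, and $B\nabla u_*=\nabla^\perp(\chi_0\vartheta)$ is divergence free. For a small fixed $\varepsilon_*>0$, the Lipschitz matrix
$$\overline Q_*=(a+s_*)I+\varepsilon_*B$$
therefore has its eigenvalues in a compact subset of $(a,b)$.

Next we flatten $u_*$ locally. Choose $x_0\in\Omega$ with $\lambda_*(x_0)<a/4$ such that $\nabla u_*(x_0)$ is not orthogonal to an axis or a diagonal. In a small disc $D_0$ about $x_0$, use a cutoff function to replace $u_*$ near $x_0$ by its affine Taylor polynomial. Call the resulting smooth function $u_0$. The change of the gradient is of the order of the radius of $D_0$.

We fix this radius so small that $s_*=0$ and $|\nabla u_0||\nabla w_0|\le a/3$ in $D_0$, and that the matrix (3.3) below, with $u=u_0$, stays strictly between the bounds. There are orthonormal coordinates $(t,y)$ centred at $x_0$, with unit vectors $e_t,e_y$, and constants $r,\beta>0$ such that
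$$\nabla u_0=\beta e_t\quad\text{in }D:=\{|t|<2r,\ |y|<2r\}\subset D_0.$$
The right hand side is now fixed once and for all:
$$f:=-\operatorname{div}(Q_0\nabla u_0)=-a\Delta u_0-\operatorname{div}(s_*\nabla u_*)\in L^\infty(\Omega).\tag{3.1}$$

**Lemma 3.1.** *Let $u=u_0+\phi$, where $\phi\in C_c^\infty(D)$ and $\|\nabla\phi\|_{L^\infty}$ is sufficiently small. Then (A1) and (A2) hold with a fixed $\Lambda$. The constant in (A3) and the $C^{0,\alpha}$-norm of $\overline Q$ are bounded in terms of $\|\phi\|_{C^{1,\alpha}}$. Every $Q\in\mathcal Q_{ad}$ with $\mathcal U(Q)=u$ satisfies*
$$\|Q-Q_0\|^2+a\int_D\operatorname{tr}(Q-aI)\le\|Q\|^2-\|Q_0\|^2+C\|\nabla\phi\|_{L^1}.\tag{3.2}$$
*In particular, $Q^\dagger(u_0)=Q_0$ and $G_{u_0}(w_0)=0$.*

*Proof.* Take
$$\overline Q=\overline Q_*+E\big(\nabla u,\ a\nabla(u_0-u_*)-\overline Q_*\nabla(u-u_*)\big).\tag{3.3}$$
The second term is small and is supported in $\overline{D_0}$, away from $Z$. The flux $\overline Q\nabla u=Q_0\nabla u_0+\varepsilon_*B\nabla u_*$ is equilibrated. This gives (A1) and the Hölder bound. Conditions (A2) and (A3) hold for $u_0$, and they persist because $D$ has positive distance from $Z$.

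Put $S=\nabla u\otimes\nabla w_0$. In $D_0$ we have $S\preceq\frac a2I$, so $Q_0=P_{\mathcal K}(S)$ throughout $\Omega$. Hence $(Q_0-S)\cdot(Q-Q_0)$ is non-negative in $\Omega$, and it is at least $\frac a2\operatorname{tr}(Q-aI)$ in $D$. Testing the equations for $u$ and $u_0$ with $w_0$ gives
$$\int S\cdot(Q-Q_0)=-a\int\nabla\phi\cdot\nabla w_0.$$
Now (3.2) follows from the identity
$$\|Q\|^2-\|Q_0\|^2=\|Q-Q_0\|^2+2\int(Q_0-S)\cdot(Q-Q_0)+2\int S\cdot(Q-Q_0).\qquad∎$$

### 3.2 Two thin layers

Fix an even $\psi\in C_c^\infty(-2,2)$ which equals $1$ on $[-1,1]$ and is non-increasing on $[0,\infty)$. Put
$$\Psi(s)=\int_0^s\psi,\qquad\chi(s)=\psi(s/r),\qquad\Theta(s)=-\tfrac34s\,\psi(4s).$$
Then $\Theta$ is supported in $(-\frac12,\frac12)$, and $\Theta'\ge-\frac34$ with equality on $[-\frac14,\frac14]$.

Let $\kappa>0$ be small, and let
$$0<\ell\le m\le\kappa^3,\qquad k=(\kappa m)^{-1/2},\qquad g(y)=\tfrac12(1+\cos ky).$$
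Note that $\ell k\le mk\le\kappa$ and $1/k\le\kappa^2$. In this subsection the generic constants do not depend on $\kappa,m,\ell$.

Define $u_1=u_0+\phi_1$ and $u_2=u_1+\phi_2$ by
$$a\phi_1=-m^2\,\Psi(t/m)\chi(t)\chi(y),\qquad a\phi_2=-2m\ell\,\Theta(t/\ell)g(y)\chi(2y).$$
Differentiation gives
$$\begin{aligned}-a\nabla\phi_1&=\mu_1e_t+O(m^2),&\mu_1&=m\psi(t/m)\chi(y),\\-a\nabla\phi_2&=\mu_2e_t+O(m\ell k),&\mu_2&=2m\Theta'(t/\ell)g(y)\chi(2y).\end{aligned}\tag{3.4}$$
For $i=1,2$ we have $|\nabla\phi_i|\le Cm$ and $\|\nabla\phi_i\|_{L^1}\le Cm^2$. Thus Lemma 3.1 applies to $u_1$ and $u_2$. Furthermore,
$$|D^2\phi_1|\le C,\qquad|D^2\phi_2|\le Cm/\ell,\qquad\|\phi_2\|_{H^j}\le Cm\ell^{3/2-j}\quad(j=0,1).\tag{3.5}$$
If $m=\ell^\alpha$, both perturbations are bounded in $C^{1,\alpha}$. We fix $\Lambda$ so large that $u_0,u_1,u_2\in\mathcal M_\alpha$ in this case.

Let $L=D\cap\{|t|\le4m\}$ and $L'=\{|t|\le m,\ |y|\le r\}$. On $L'$ we have $\mu_1=m$.

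**Lemma 3.2.** *Let $\theta\ge m$ be sufficiently small. Let $\tau=(\tau_t,\tau_y)$ be a vector field which vanishes outside $L$ and satisfies*
$$0\le\tau_t\le(2+2\max|\Theta'|)\,m,\qquad\tau_y^2\le\theta\tau_t.$$
*Then there is $Q_\tau\in\mathcal Q_{ad}$ with $\|Q_\tau\|^2\le\|Q_0\|^2+C\theta m$ and*
$$|Q_\tau\nabla u_i-Q_0\nabla u_0-a\nabla(u_i-u_0)-\tau|\le C\theta m\,\omega\qquad(i=1,2).$$

*Proof.* Put $Q_\tau=Q_0+M$, where $M=\tau\otimes\tau/(\beta\tau_t)$, and $M=0$ if $\tau_t=0$. Then $0\preceq M\preceq C\theta I$ and $M\nabla u_0=\tau$. The norm bound follows from $|L|\le Cm$. The left side of the last inequality equals $|M\nabla(u_i-u_0)|$, and $\omega\ge c$ in $D$. ∎

**Theorem 3.3.** *There are $\kappa,c_0>0$ such that for all $0<\ell\le m\le\kappa^3$,*
$$\|Q^\dagger(u_1)\|^2\le\|Q_0\|^2+Cm^2,\qquad\|Q^\dagger(u_1)-Q_0\|\le Cm,\qquad\|Q^\dagger(u_2)-Q_0\|\ge c_0\sqrt m.$$

*Proof.* *Step 1: the state $u_1$.* Apply Lemma 3.2 with $\tau=\mu_1e_t$ and $\theta=m$. By (3.4),
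$$|Q_\tau\nabla u_1-Q_0\nabla u_0|\le Cm^2\omega.$$
Lemma 2.2, with $\sigma=Q_0\nabla u_0$ and $e=\nabla u_1$, gives the first assertion. The second follows from (3.2).

*Step 2: a competitor for $u_2$.* Put
$$\Xi=\frac{3m}{4k}\psi(2t/m)\chi(2y)\sin ky,\qquad\mu_3=\tfrac34m\,\psi(2t/m)\chi(2y)\cos ky.$$
The field $X=(\partial_y\Xi,-\partial_t\Xi)$ is divergence free, and $\partial_y\Xi=\mu_3+O(m/k)$. Let
$$\tau=(\mu_1+\mu_2+\mu_3,\ -\partial_t\Xi).$$
The functions $\mu_2,\mu_3,\Xi$ vanish outside $L'$. For $|t|\le m/2$,
$$\mu_2+\mu_3\ge m\chi(2y)\big(-\tfrac34(1+\cos ky)+\tfrac34\cos ky\big)\ge-\tfrac34m.$$
For $|t|\ge m/2$ the same lower bound holds because $\mu_2=0$. Hence $\tau_t\ge m/4$ on $L'$, while $\tau_y^2\le Ck^{-2}=C\kappa m$. So Lemma 3.2 applies with $\theta=C\kappa$.

By (3.4), $a\nabla(u_2-u_0)+\tau=X+O(\kappa m)$ in $D$. Lemma 2.2, with $\sigma=Q_0\nabla u_0+X$ and $e=\nabla u_2$, now gives
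$$\|Q^\dagger(u_2)\|^2\le\|Q_0\|^2+C\kappa m.$$
Put $M=Q^\dagger(u_2)-aI\succeq0$. From (3.2) we obtain
$$\int_D\operatorname{tr}M\le C\kappa m.\tag{3.6}$$

*Step 3: concentration in the layer.* Let $W$ be smooth and non-increasing, with $W=1$ on $(-\infty,-\frac14]$ and $W=0$ on $[\frac14,\infty)$. Define
$$V=g(y)\,W\Big(\frac t\ell\Big)+(1-g(y))\,W\Big(\frac tm+3\Big)-\frac1{32}\Psi\Big(\frac t{4m}\Big),\qquad v=\chi(2t)\chi(4y)V.$$
On the support of $v$, the factors $\chi(t),\chi(y),\chi(2y)$ in $\phi_1,\phi_2$ equal $1$. Subtracting the equations for $u_2$ and $u_0$ yields
$$\int M\nabla u_2\cdot\nabla v=-a\int\nabla(\phi_1+\phi_2)\cdot\nabla v.\tag{3.7}$$

We first bound the right side from below. On the support of $v$ we have $-a\partial_t(\phi_1+\phi_2)=\mu_1+\mu_2$. This function equals $m(1-\frac32g)$ where $W'(t/\ell)\ne0$. It vanishes for $|t|\ge2m$, and its integral in $t$ is at most $4m^2$. Therefore
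$$\int_{\mathbb R}(\mu_1+\mu_2)\,\partial_tV\,dt\ge m\Big(\frac32g^2-g-\frac1{32}\Big).$$
The functions $g$ and $g^2$ have means $\frac12$ and $\frac38$, so the bracket has mean $\frac1{32}$. Its integral against $\chi(4y)$ is thus at least $c-C/k$. The $y$-derivatives contribute at most $C\ell\cdot m\ell k\cdot k\le C\kappa^2m$ in absolute value. For small $\kappa$, the right side of (3.7) is therefore at least $cm$.

For the left side, write on the support of $v$
$$\nabla V=-p_1\nabla u_2+p_2e_y,\qquad p_1=-\frac{\partial_tV}{\partial_tu_2},\qquad p_2=\partial_yV+p_1\partial_yu_2.$$
Here $0\le p_1\le C/\ell$, and $p_1\ge c/m$ in $L$. Both $\partial_yV$ and $\partial_yu_2$ vanish outside $L$, and they are bounded by $Ck$ and $Cm\ell k$ respectively. Hence $|p_2|\le Ck\mathbf 1_L$. Since $M\succeq0$, we have $M\nabla u_2\cdot\nabla V\le0$ outside $L$. In $L$, Young's inequality gives
$$M\nabla u_2\cdot\nabla V\le\frac{p_2^2}{4p_1}Me_y\cdot e_y\le Ck^2m\operatorname{tr}M=\frac C\kappa\operatorname{tr}M.$$
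As $|V|\le C$, differentiating the cutoff in $v$ adds at most $C\operatorname{tr}M$. Thus (3.6) and (3.7) imply
$$cm\le C\kappa m+\frac C\kappa\int_L\operatorname{tr}M.$$
Fix $\kappa$ so small that the first term on the right can be absorbed. Then $\int_L\operatorname{tr}M\ge c\kappa m$. Since $|L|\le Cm$, the Cauchy–Schwarz inequality gives $\|M\|_{L^2(L)}\ge c\kappa\sqrt m$. This proves the last assertion, because $Q_0=aI$ in $L$. ∎

## 4 Lower bounds

We keep $\Omega,Z,f,\Lambda$ and $\kappa$ from Section 3.

### 4.1 Dependence on the noise level

**Theorem 4.1.** *Let $0<\alpha\le1$ and $j\in\{0,1\}$. For all sufficiently small $\delta$ and every map $\mathcal R:H^1_0(\Omega)\to L^2(\Omega)^{2\times2}$,*
$$\sup\big\{\|\mathcal R(z)-Q^\dagger(u)\|:\ u\in\mathcal M_\alpha,\ z\in H^1_0,\ \|z-u\|_{H^j}\le\delta\big\}\ge c\,\delta^{\alpha/(2\alpha+3-2j)}.$$
*This remains true if the matrices $\overline Q$ in (A1) are required to lie in a suitable fixed ball of $C^{0,\alpha}(\overline\Omega)$.*

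*Proof.* Take $m=\ell^\alpha$ and $\ell^{\alpha+3/2-j}=\delta/C$, with $C$ from (3.5). Then $z=u_1$ is an admissible observation of both $u_1$ and $u_2$. For small $\delta$, Theorem 3.3 gives
$$\|Q^\dagger(u_1)-Q^\dagger(u_2)\|\ge\tfrac12c_0\ell^{\alpha/2}.$$
So $\mathcal R(z)$ misses one of these two matrices by at least $\frac14c_0\ell^{\alpha/2}$. The last assertion follows from Lemma 3.1. ∎

**Remark.** The generating matrices (3.3) of $u_1$ and $u_2$ differ in $L^2$ by only $O(\|u_1-u_2\|_{H^1})$. The loss in the example is therefore caused by selecting the matrix of minimum norm.

If we fix a small $m$ and let $\ell\to0$, then $u_2\to u_1$ in $H^1$, while $Q^\dagger(u_2)$ stays away from $Q^\dagger(u_1)$. Under (A1) and (A2) alone, the map $u\mapsto Q^\dagger(u)$ is thus not even continuous from $H^1$ to $L^2$.

### 4.2 Dependence on the mesh size

We now divide $\Omega$ into equal squares and cut each square by a diagonal.

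**Theorem 4.2.** *Let $0<\alpha\le1$. There are $c,C_0,\rho_0>0$ such that on these meshes, whenever $C_0h^2\le\rho\le\rho_0$, some $u\in\mathcal M_\alpha$ with exact data $z=u$ satisfies*
$$\|Q_h-Q^\dagger(u)\|\ge c\big(\rho^{\alpha/(2\alpha+2)}+h^{\alpha/(\alpha+2)}\big).$$

The restriction $\rho\ge C_0h^2$ is in line with the convergence theorem of [8], which requires the squared $H^1$ finite element error to be $o(\rho)$.

*Proof.* Let $\eta>0$ be small and put $C_0=\eta^{-4}$. Take $m=\ell^\alpha$, where $\ell$ is the least number with
$$m\ell\ge\eta\rho\qquad\text{and}\qquad m\ell^2\ge\eta h^2.\tag{4.1}$$
Below, $C$ is independent of $\eta$, and $o(\cdot)$ refers to $\rho\to0$ with $\eta$ fixed, uniformly in $h$. In this limit $\ell\to0$ and $h/\ell\le(m/\eta)^{1/2}\to0$. Consequently $h\le h^\alpha=o(m)$. We also have $\rho\le m^2/\eta$.

We use the data $z=u_2$ and claim that
$$\|Q_h-Q_0\|^2\le C\eta m+o(m).\tag{4.2}$$
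Given (4.2), choose first $\eta$ and then $\rho_0$ small. Theorem 3.3 yields $\|Q_h-Q^\dagger(u_2)\|\ge\frac12c_0\sqrt m$, and (4.1) gives the assertion. To prove (4.2), we apply (2.5) with the state $u_0$ and $z_h=\Pi_hu_2$.

*Step 1: choice of $w_h$.* Let $\widehat w=q\operatorname{artanh}((1-m^2)u_*)$ and $w_h=I_h\widehat w$. Direct differentiation shows
$$|D^i\widehat w|\le\frac C{(|x|+m)^i}\quad(i=1,2),\qquad|\nabla(\widehat w-w_0)|\le\frac{Cm^2}{|x|(|x|+m)^2}.$$
Since $h\le m$, it follows that
$$|\nabla w_h|\le\frac{C}{|x|+m},\qquad|\nabla(w_h-\widehat w)|\le\frac{Ch}{(|x|+m)^2}.$$
Using $\omega\le|x|$, $G_{u_0}(w_0)=0$, (2.3) and (2.1), we find
$$G_{u_0}(w_h)\le C(m^2|\log m|+h),\qquad\rho\|\nabla w_h\|^2\le C\rho|\log m|,$$
$$\int|\nabla(z_h-u_0)||\nabla w_h|\le C(h^\alpha+m^2).$$
Hence the second line of (2.5) is $o(m)$.

*Step 2: the interpolation error.* Put $e=\nabla z_h$ where $\omega\ge h/(\eta m)$, and $e=\nabla u_2$ elsewhere. We may assume $h^\alpha\le\eta m$. Then (2.1) gives
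$$|e-\nabla u_2|\le C\eta m\,\omega,\qquad\|e-\nabla z_h\|^2\le\frac{Ch^4}{(\eta m)^2}\le C\eta m\rho.\tag{4.3}$$
The last inequality uses $h^2\le m^3/\eta$ and $h^2\le\eta^4\rho$.

*Step 3: choice of $\widetilde Q$.* One of the inequalities in (4.1) is an equality.

Suppose first that $m\ell=\eta\rho$. Apply Lemma 2.2 to the state $u_1$, the matrix $Q=Q^\dagger(u_1)$, the flux $\sigma=Q\nabla u_1$ and the field $e-\nabla\phi_2$. By Theorem 3.3 and (4.3), we obtain $\widetilde Q$ with $\|\widetilde Q\|^2\le\|Q_0\|^2+C\eta m$ such that $\widetilde Q(e-\nabla\phi_2)$ is equilibrated. Moreover $\|\nabla\phi_2\|^2\le Cm^2\ell=C\eta m\rho$. So (2.5) and (4.3) give (4.2).

Suppose now that $m\ell^2=\eta h^2$. By the choice of $x_0$, the outer normals $n_T$ of all triangles $T$ satisfy $|n_T\cdot e_y|\ge c$. Define a piecewise constant function $A$ by
$$A|_T=-\frac a{|T|}\int_{\partial T}\frac{\phi_2}{n_T\cdot e_y}\,ds.$$
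For $v_h\in V_h$, the jump of $\nabla v_h$ across an edge is parallel to its normal $n$. The jumps therefore satisfy $[\partial_nv_h]=[\partial_yv_h]/(n\cdot e_y)$. Integrating by parts on each triangle gives
$$\int(a\nabla\phi_2+Ae_y)\cdot\nabla v_h=0.$$
Hence $\sigma=Q_0\nabla u_0+a\nabla\phi_2+Ae_y$ is $h$-equilibrated.

For small $\rho$ the function $A$ vanishes outside $L'$, and
$$A^2\le C(m\ell/h)^2=C\eta m.$$
So Lemma 3.2 applies to $\tau=(\mu_1,A)$ with $\theta=C\eta$. Together with (3.4), it gives $|Q_\tau\nabla u_2-\sigma|\le C\eta m\,\omega$. Lemma 2.2 for the state $u_2$ now provides $\widetilde Q$ with $\|\widetilde Q\|^2\le\|Q_0\|^2+C\eta m$ such that $\widetilde Qe$ is $h$-equilibrated. Again (2.5) and (4.3) give (4.2). ∎

## 5 Convergence rates

We return to an arbitrary convex polygon $\Omega$ and arbitrary $f\in L^\infty(\Omega)$, $Z$ and $\Lambda$.

**Theorem 5.1.** *Let $0<\alpha\le1$, $u\in\mathcal M_\alpha$, and $z\in H^1_0$ with $\|z-u\|_{H^1}\le\delta$. For sufficiently small $h$ and $0<\rho\le1$,*
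$$\|Q_h-Q^\dagger(u)\|^2\le C\Big(\frac{\delta^2+h^2}\rho+\rho^{\alpha/(\alpha+1)}+h^{2\alpha/(\alpha+2)}\Big).\tag{5.1}$$
*In particular, if $\delta+h\le1$, the choice $\rho=(\delta+h)^{(2\alpha+2)/(2\alpha+1)}$ gives*
$$\|Q_h-Q^\dagger(u)\|\le C\big(\delta^{\alpha/(2\alpha+1)}+h^{\alpha/(\alpha+2)}\big).$$
*Furthermore, for $u,u'\in\mathcal M_\alpha$ and $j\in\{0,1\}$,*
$$\|Q^\dagger(u)-Q^\dagger(u')\|\le C\|u-u'\|_{H^j}^{\alpha/(2\alpha+3-2j)}.\tag{5.2}$$

By (5.2), the bound of Theorem 4.1 is also attained for $j=0$. It suffices to return $Q^\dagger(u')$ for any $u'\in\mathcal M_\alpha$ within distance $\delta$ of the data.

Before the proof we show that the source condition is not available in this class.

**Proposition 5.2.** *No $u\in\mathcal M_\alpha$ satisfies (1.2).*

*Proof.* After a change of sign, $u$ has an interior maximum at some $x_0\in Z$. Near $x_0$, the difference $u(x_0)-u(x)$ is comparable to $|x-x_0|^2$. The upper bound is immediate from (A2). The lower bound follows from (A2) by moving from $x$ along a curve of steepest ascent of length $|x-x_0|/2$.

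For small $s$, the part $U_s$ of $\{u>u(x_0)-s^2\}$ near $x_0$ thus lies between the discs $B_{cs}(x_0)$ and $B_{Cs}(x_0)$. Testing with $(u-u(x_0)+s^2)\mathbf 1_{U_s}$ gives
$$\int_{U_s}(Q^\dagger-aI)\nabla u\cdot\nabla u=\int_{U_s}(\overline Q-aI)\nabla u\cdot\nabla u\ge cs^4.$$
Under (1.2) we would have $Q^\dagger-aI\preceq|\nabla u||\nabla w|I$. The left side would then be at most $Cs^4\|\nabla w\|_{L^2(U_s)}=o(s^4)$, a contradiction. ∎

The proof of Theorem 5.1 needs three lemmas. We fix $u\in\mathcal M_\alpha$ and write $G=G_u$.

**Lemma 5.3.** *For $\xi\ne0$,*
$$F(e,\xi+\zeta)+F(e,\xi-\zeta)-2F(e,\xi)\le8b|e||\zeta|^2/|\xi|.$$

*Proof.* For $|\zeta|\ge|\xi|/2$ this follows from (2.2).

The larger eigenvalue of $e\otimes\xi$ is $\lambda=\frac12(e\cdot\xi+|e||\xi|)$, and the other is non-positive. Hence
$$F(e,\xi)=2a\,e\cdot\xi-2a^2+2\int_0^\lambda\min\{(s-a)_+,\,b-a\}\,ds.$$
We have $|\nabla_\xi\lambda|^2=\lambda|e|/|\xi|$ and $D^2_\xi\lambda\preceq|e|I/(2|\xi|)$. The last integrand is constant for $s\ge b$. Thus the second derivative of $F(e,\cdot)$ along any line is at most $3b|e|/|\xi|$ almost everywhere. This settles the case $|\zeta|\le|\xi|/2$. ∎

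**Lemma 5.4.** *For every $\varepsilon>0$ there is $w\in H^1_0$ with $G(w)\le\varepsilon$ and $\int(1+|w|)|\nabla w|\le C$, where $C$ is independent of $\varepsilon$.*

*Proof.* For $0<\nu\le1$, let $w=w_\nu$ minimize $G(w)+\nu\|\nabla w\|^2$ over $H^1_0$. Put $S=\nabla u\otimes\nabla w$ and $Q_\nu=P_{\mathcal K}(S)$. The Euler equation says that $Q_\nu\nabla u+\nu\nabla w$ is equilibrated. Testing it with $w$ gives
$$0\le G(w)=\|Q^\dagger\|^2-\|Q_\nu\|^2-2\nu\|\nabla w\|^2.$$
So $\nu\nabla w_\nu\to0$ in $L^2$ as $\nu\to0$, and every weak limit point of $Q_\nu$ generates $u$. Hence $\liminf\|Q_\nu\|\ge\|Q^\dagger\|$, and $G(w_\nu)\to0$. It remains to bound $w_\nu$ uniformly.

The field $X=(Q_\nu-\overline Q)\nabla u+\nu\nabla w$ is divergence free. Comparing $Q_\nu$ with $\overline Q+S/(\Lambda|S|)\in\mathcal K$ in the definition of $F$ gives
$$(Q_\nu-\overline Q)\cdot S\ge|S|/\Lambda-b^2.$$
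Also $|S|\ge|\nabla u||\nabla w|/\sqrt2$. With $\omega_\nu=\omega+\sqrt\nu$, we obtain
$$X\cdot\nabla w\ge c\,\omega_\nu|\nabla w|+\tfrac\nu2|\nabla w|^2-C,\qquad|X|\le C\omega+\nu|\nabla w|.\tag{5.3}$$

Adding the rotated gradient of a suitable smooth function to $x/2$ gives a smooth field which has divergence $1$ and vanishes on $Z$. Integration by parts with this field shows
$$\int|v|\le C\int\omega|\nabla v|\qquad\text{for }v\in W^{1,1}_0.\tag{5.4}$$

In the next two tests of $\operatorname{div}X=0$, we first truncate $w$ and then let the truncation level tend to infinity. Testing with $|w|^{n-1}w$ and using (5.3) and (5.4) gives $\int|w|^n\le Cn\int|w|^{n-1}$. By induction, each $L^n$-norm of $w$ is bounded independently of $\nu$.

Testing with $(w+\frac12w|w|)/\omega_\nu$ gives
$$\int(1+|w|)\Big(c|\nabla w|+\frac{\nu|\nabla w|^2}{2\omega_\nu}\Big)\le\int(1+|w|)\Big(\frac{C(1+|w|)}{\omega_\nu}+\frac{\nu|w||\nabla w|}{\omega_\nu^2}\Big)<\infty.$$
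Since $\nu\le\omega_\nu^2$, the last fraction is at most $(\nu|\nabla w|^2+w^2)/(2\omega_\nu)$. Therefore
$$\int(1+|w|)|\nabla w|\le C\int\frac{(1+|w|)^3}{\omega}\le C,$$
by Hölder's inequality and $1/\omega\in L^{3/2}(\Omega)$. ∎

**Lemma 5.5.** *For $h\le\varepsilon\le1$ there is $w_h\in V_h$ with*
$$G(w_h)\le C(\varepsilon^\alpha+h^2/\varepsilon^2),\qquad\|\nabla w_h\|_{L^1}\le C,\qquad\|\nabla w_h\|^2\le C/\varepsilon.$$

*Proof.* Assume that the disc $B_R(0)$ lies in $\Omega$. If $\varepsilon>R/2$, take $w_h=0$. Otherwise take $w$ from Lemma 5.4, extend it by zero, and put
$$\widetilde w(x)=w\big(x/(1-\varepsilon/R)\big).$$
By convexity, the support of $\widetilde w$ has distance at least $\varepsilon$ from $\partial\Omega$. Also $\|\widetilde w-w\|_{L^1}\le C\varepsilon$. A change of variables, (2.2) and (A3) give $G(\widetilde w)\le C\varepsilon^\alpha$.

Choose $0\le\varphi\in C_c^\infty(B_1(0))$ with $\int_{\mathbb R^2}\varphi^2=1$. Put
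$$K_\varepsilon=\varepsilon^{-2}\varphi^2(\cdot/\varepsilon),\qquad w_\varepsilon=K_\varepsilon*\widetilde w,\qquad w_h=I_hw_\varepsilon,\qquad\gamma=h/\varepsilon.$$
Let $\zeta=\nabla(w_h-w_\varepsilon)$. For $|p-p'|\le\gamma$ we have $|\varphi^2(p')-\varphi^2(p)|\le C(\gamma\varphi(p)+\gamma^2)$. Hence
$$|\zeta(x)|\le C\max_{|x'-x|\le h}|\nabla w_\varepsilon(x')-\nabla w_\varepsilon(x)|\le C\big(\gamma N_1(x)+\gamma^2N_0(x)\big),$$
where
$$N_1(x)=\varepsilon^{-2}\int_{\mathbb R^2}\varphi\Big(\frac{x-x'}\varepsilon\Big)|\nabla\widetilde w(x')|\,dx',\qquad N_0(x)=\varepsilon^{-2}\int_{B_{2\varepsilon}(x)}|\nabla\widetilde w|.$$
In particular $|\nabla w_h|\le CN_0$. This gives the $L^1$ bound, because $\int N_0\le C$.

Write $\zeta=(\gamma N_1+\gamma^2N_0)Y$ with a vector field $|Y|\le C$. Where $K_\varepsilon(x-x')>0$, set
$$\zeta(x,x')=\frac{\gamma|\nabla\widetilde w(x')|}{\varphi((x-x')/\varepsilon)}\,Y(x).$$
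Its mean with respect to $K_\varepsilon(x-x')\,dx'$ is $\gamma N_1(x)Y(x)$. By (2.2), Jensen's inequality and Lemma 5.3,
$$\begin{aligned}\sum_\pm F\big(\nabla u(x),\nabla w_\varepsilon(x)\pm\zeta(x)\big)&\le\int_{\mathbb R^2}K_\varepsilon(x-x')\sum_\pm F\big(\nabla u(x),\nabla\widetilde w(x')\pm\zeta(x,x')\big)dx'+C\gamma^2N_0(x)\\&\le2\int_{\mathbb R^2}K_\varepsilon(x-x')F\big(\nabla u(x),\nabla\widetilde w(x')\big)dx'+C\gamma^2N_0(x).\end{aligned}$$
Integrate over $x\in\Omega$, noting that $F(e,0)=-2a^2$ for every $e$. On the support of $\widetilde w$, replacing $\nabla u(x)$ by $\nabla u(x')$ costs at most $C\varepsilon^\alpha$. Since $\|w_\varepsilon-\widetilde w\|_{L^1}\le C\varepsilon$, we arrive at
$$G(w_h)+G(2w_\varepsilon-w_h)\le2G(\widetilde w)+C(\varepsilon^\alpha+\gamma^2).$$
As $G\ge0$, the bound for $G(w_h)$ follows.

Finally, $|s-s'|^2\le2\big|s|s|-s'|s'|\big|$ for real $s,s'$. Hence
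$$\|\widetilde w(\cdot+p)-\widetilde w\|^2\le4|p|\int|\widetilde w||\nabla\widetilde w|\le C|p|.$$
Since $\nabla K_\varepsilon$ has mean zero,
$$|\nabla w_h(x)|\le C\varepsilon^{-3}\int_{|p|\le2\varepsilon}|\widetilde w(x+p)-\widetilde w(x)|\,dp.$$
Minkowski's inequality now gives $\|\nabla w_h\|\le C\varepsilon^{-1/2}$. ∎

*Proof of Theorem 5.1.* By (2.1) and the $H^1$-stability of $\Pi_h$, there is a field $e$ with
$$|e-\nabla u|\le Ch^\alpha\omega,\qquad\|e-\nabla z_h\|\le C(\delta+h).$$
Apply Lemma 2.2 with $Q=Q^\dagger$ and $\sigma=Q^\dagger\nabla u$. It provides $\widetilde Q$ with $\|\widetilde Q\|^2\le\|Q^\dagger\|^2+Ch^\alpha$ such that $\widetilde Qe$ is equilibrated. Inserting $\widetilde Q$ and the function $w_h$ of Lemma 5.5 into (2.5), we obtain
$$\|Q_h-Q^\dagger\|^2\le C\Big(h^\alpha+\frac{\delta^2+h^2}\rho+\varepsilon^\alpha+\frac{h^2}{\varepsilon^2}+\frac\rho\varepsilon+\frac{\delta+h}{\sqrt\varepsilon}\Big).$$
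The last term is at most $(\delta+h)^2/\rho+\rho/\varepsilon$. The choice
$$\varepsilon=\max\{\rho^{1/(\alpha+1)},\,h^{2/(\alpha+2)}\}$$
gives (5.1). The stated rate follows because $2\alpha+1\le\alpha+2$.

For (5.2) we may assume $\|Q^\dagger(u')\|\le\|Q^\dagger(u)\|$. Put $\phi=u'-u$. Apply (2.4) with $Q=Q^\dagger(u')$, and with $w_h$ from Lemma 5.5 on a mesh with $h\le\varepsilon^2$. This gives
$$\|Q^\dagger(u')-Q^\dagger(u)\|^2\le C\varepsilon^\alpha+C\int|\nabla\phi||\nabla w_h|\le C\big(\varepsilon^\alpha+\varepsilon^{j-3/2}\|\phi\|_{H^j}\big).$$
For $j=1$ the last step is the Cauchy–Schwarz inequality. For $j=0$ we also use
$$|\nabla\phi(x)|\le C\varepsilon^\alpha+C\varepsilon^{-3}\int_{B_\varepsilon(x)\cap\Omega}|\phi|.$$
This follows by comparing $\phi$ with its affine Taylor polynomial at $x$ on a disc of radius $c\varepsilon$ inside $B_\varepsilon(x)\cap\Omega$. If $0<\|\phi\|_{H^j}\le1$, take $\varepsilon^{\alpha+3/2-j}=\|\phi\|_{H^j}$. In the remaining cases (5.2) is trivial, since $\mathcal Q_{ad}$ is bounded. ∎
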